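# A Short Proof that Probabilistic Bisimulations of Interval MDPs are Fixed-Parameter Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashemi, Hatefi and Krčál introduced cooperative and competitive bisimulations for interval MDPs. Their main theorem states that, for closed rational intervals, these can be computed in time polynomial in the model and exponential in its branching. We give a short proof based on one test: does some mixture of given sets of distributions respect given interval bounds? This test is a linear program in the mixing weights alone. We also show that the two competitive bisimulations, originally claimed to coincide, are different, and we prove the theorem for both.

## 1 Introduction

An interval Markov decision process (IMDP) specifies each transition probability only up to an interval. In every step a scheduler selects an action, and nature selects a distribution within the intervals of that action. Hashemi, Hatefi and Krčál [7] consider three ways of quantifying over these choices.

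1. In *verification*, written $(\forall)$, a property must hold for all schedulers and all natures.
2. In *control synthesis*, written $(\exists\sigma\forall)$, some scheduler must enforce it against all natures.
3. In *parameter synthesis*, written $(\exists\pi\forall)$, some nature must enforce it against all schedulers.

The first setting is called cooperative and the other two competitive. Each has its own bisimulation.

Let $f$ bound the number of successors of an action, and let $b$ bound the number of different actions of a state. The main theorem of [7] (Theorem 5, with the bounds of Sections 4.1 and 4.2) computes the cooperative bisimulation of a model $\mathfrak M$ in time $|\mathfrak M|^{O(1)}2^{O(f)}$. For the competitive case its bound is $|\mathfrak M|^{O(1)}2^{O(f^2b)}$.

**Our contribution.** We reprove this theorem in the same setting of closed intervals with rational endpoints. For the three settings above we obtain, in order, the bounds
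$$|\mathfrak M|^{O(1)}2^{O(f)},\qquad |\mathfrak M|^{O(1)},\qquad |\mathfrak M|^{O(1)}2^{O(fb)}.$$

The difficult part of [7] is the competitive case. There, each state is reduced to a normal form, its set of "strictly minimal" polytopes. One must then prove that this normal form characterises bisimilarity, and compute it by enumerating corners and facets.

We check the definition directly. A set of distributions respects interval bounds exactly when the extreme values of each coordinate do, and these values are linear under mixing. The resulting linear program serves all three bisimulations. No normal form, convex hull, facet or dual program is constructed.

The two competitive bisimulations need separate treatment, because Theorem 4 of [7], which identifies them, is incorrect.

**Example 1.1.** Let $\ell$ and $r$ be absorbing states with different labels, and let $s$ and $t$ share a third label. The table gives the probability of moving to $\ell$. The remaining probability goes to $r$.

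| | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| $s$ | $[0,\frac12]$ | $[\frac12,1]$ | $[\frac12,1]$ |
| $t$ | $[0,\frac12]$ | $[\frac12,1]$ | $[\frac12,\frac12]$ |

If the scheduler commits first, it can force probability $\frac12$ at $t$. At $s$, every mixture of actions leaves nature an interval of length $\frac12$. Hence $s$ and $t$ are not $(\exists\sigma\forall)$-bisimilar.

If nature commits first, it fixes values $(x_1,x_2,x_3)$ with $x_1\le\frac12\le x_2$, and the scheduler can produce any point of their convex hull. A choice at $s$ is answered at $t$ by $(x_1,x_2,\frac12)$. A choice at $t$ is answered at $s$ by $(x_1,x_2,x_2)$. Neither answer enlarges the hull, so $s$ and $t$ are $(\exists\pi\forall)$-bisimilar.

**Related work.** The closest work is by Hashemi, Turrini, Hahn, Hermanns and Elbassioni [9], who gave a polynomial algorithm for the competitive setting. The polynomial bound for control synthesis is therefore theirs. To our recollection, their proof keeps the strictly minimal polytopes and tests minimality through Farkas' lemma. Lemma 2 and Proposition 2 below replace both steps.

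The cooperative problem is coNP-complete [8]. Here our simplification is smaller: we keep the corner enumeration of [7] and drop its convex hull computation.

The ingredients of our proof are classical. Partition refinement is used as in [10]. For ordinary MDPs, Chatterjee, de Alfaro, Majumdar and Raman [3] split classes by a linear program with one variable per action, and our test extends theirs to intervals. The exact range of a coordinate under interval constraints appears in de Campos, Huete and Moral [2]. The sensitivity of game bisimulations to the order of quantifiers is studied in [1], which is also the model for our use of one-step expectations in Section 3.3.

**Structure of the paper.** Section 2 fixes notation. Section 3 recalls the bisimulations and, for completeness, proves that they preserve PCTL. Section 4 contains the whole proof of the main theorem and does not use the PCTL result.

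## 2 Preliminaries

We write $\Delta(X)$ for the set of distributions on a finite set $X$, and $\operatorname{conv}$ for the convex hull. The extreme points of a polytope are called its *corners*. The *mixture* of sets $X_i$ with weights $\rho$ is
$$\sum_i\rho_iX_i=\Big\{\sum_i\rho_ix_i \;\Big|\; x_i\in X_i\text{ for all }i\Big\}.$$

The main proof uses three standard facts.

- A polytope is the convex hull of its corners.
- Two disjoint polytopes are strictly separated by a linear function.
- Feasibility of a rational system of linear inequalities is decidable in polynomial time [11].

### 2.1 Interval Markov Decision Processes

**Definition 1 (IMDP).** An IMDP $\mathfrak M=(S,A,AP,L,I)$ has finite sets of states $S$, actions $A$ and atomic propositions $AP$, and a labelling $L:S\to2^{AP}$. For all $s,s'\in S$ and $a\in A$ it has a closed interval $I(s,a,s')\subseteq[0,1]$ with rational endpoints. Each polytope
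$$\mathcal E^{s,a}=\{\mu\in\Delta(S)\mid \mu(s')\in I(s,a,s')\text{ for all }s'\}$$
is assumed non-empty.

Closedness is also used in Section 4 of [7], which treats these sets as polytopes. The two parameters are
$$f=\max_{s,a}|\{s'\mid I(s,a,s')\ne[0,0]\}|,\qquad b=\max_s|\{I(s,a,\cdot)\mid a\in A\}|.$$
The size $|\mathfrak M|$ refers to adjacency lists with endpoints in binary. In particular, $|S||A|\le|\mathfrak M|$.

A *scheduler* $\sigma$ maps each finite sequence of states $\omega$ to a distribution on $A$. A *nature* $\pi$ maps $\omega$ and $a$ to an element of $\mathcal E^{s,a}$, where $s$ is the last state of $\omega$. Starting at a state $s$ and drawing successors from $\sum_a\sigma(\omega)(a)\,\pi(\omega,a)$ defines a measure $\Pr_s^{\sigma,\pi}$ on infinite paths.

### 2.2 Probabilistic Computation Tree Logic (PCTL)

State formulas are Boolean combinations of atomic propositions and formulas $\mathsf P_{\bowtie p}(\psi)$, where ${\bowtie}\in\{<,\le,\ge,>\}$. The path formula $\psi$ is $\mathsf X\varphi$, $\varphi_1\mathsf U^{\le k}\varphi_2$ or $\varphi_1\mathsf U\varphi_2$, with the usual meaning. A state $s$ satisfies $\mathsf P_{\bowtie p}(\psi)$ if $\Pr_s^{\sigma,\pi}[\psi]\bowtie p$ holds under the prefix $\forall\sigma\forall\pi$, $\exists\sigma\forall\pi$ or $\exists\pi\forall\sigma$, according to the setting.

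## 3 Probabilistic Bisimulations for Interval MDPs

Let $R$ be an equivalence on $S$. Adding up probabilities within classes is a linear map $\Delta(S)\to\Delta(S/R)$. Given states $s$ and $t$, we always write
$$P_a\ \text{ for the image of }\mathcal E^{s,a},\qquad Q_a\ \text{ for the image of }\mathcal E^{t,a}.$$
For each setting we define when $t$ *matches* $s$, written $s\preceq_Rt$. The three conditions are those of Definitions 3–5 in [7], expressed as inclusions.

### 3.1 Cooperative resolution of non-determinism

In the setting $(\forall)$, every joint choice at $s$ must be reproducible at $t$:
$$\operatorname{conv}\bigcup_aP_a\ \subseteq\ \operatorname{conv}\bigcup_aQ_a.\tag{1}$$

### 3.2 Competitive resolution of non-determinism

Here every commitment at $s$ needs an answer at $t$ that gives the opponent no new outcome. For $(\exists\sigma\forall)$ this reads
$$\forall\rho\in\Delta(A)\ \ \exists\tau\in\Delta(A):\quad\sum_a\tau_aQ_a\subseteq\sum_a\rho_aP_a.\tag{2}$$
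For $(\exists\pi\forall)$ it reads
$$\forall(x_a)\in\prod_aP_a\ \ \exists(y_a)\in\prod_aQ_a:\quad\operatorname{conv}\{y_a\}_{a\in A}\subseteq\operatorname{conv}\{x_a\}_{a\in A}.\tag{3}$$

**Definition 2.** In each setting, a *bisimulation* is an equivalence $R$ such that $L(s)=L(t)$ and $s\preceq_Rt$ for all $(s,t)\in R$. The union of all bisimulations is denoted by $\sim_{(\forall)}$, $\sim_{(\exists\sigma\forall)}$ or $\sim_{(\exists\pi\forall)}$, respectively.

Definition 5 of [7] calls $R$ only symmetric, but it refers to the classes of $R$, so we read it as an equivalence too.

### 3.3 Preservation of PCTL

Example 1.1 does not affect Theorems 1–3 of [7], which have a common proof.

**Theorem 1.** *In each of the three settings, bisimilar states satisfy the same PCTL formulas.*

We use the following facts about finite turn-based stochastic reachability games [4, 5]. Both players have optimal deterministic strategies that depend only on the position and, if there is a step bound, on the step count. The step-bounded values satisfy the Bellman recursion and converge to the unbounded value.

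*Proof.* Fix a bisimulation $R$, and call $v:S\to\mathbb R$ *invariant* if it is constant on classes. According to the setting, define $Tv(s)$ as
$$\max_a\max_{\mu\in\mathcal E^{s,a}}\mu\cdot v,\qquad\max_a\min_{\mu\in\mathcal E^{s,a}}\mu\cdot v,\qquad\min_a\max_{\mu\in\mathcal E^{s,a}}\mu\cdot v.$$
For invariant $v$ these quantities equal
$$\max_{x\in\operatorname{conv}\bigcup P_a}x\cdot v,\qquad\max_\rho\min_{x\in\sum\rho_aP_a}x\cdot v,\qquad\max_{(x_a)\in\prod P_a}\ \min_{x\in\operatorname{conv}\{x_a\}}x\cdot v.$$
By (1)–(3), $s\preceq_Rt$ implies $Tv(s)\le Tv(t)$. As $R$ is symmetric, $T$ preserves invariance. So does its dual $v\mapsto-T(-v)$.

We show by induction that the indicator $\mathbf 1_\varphi$ of every state formula is invariant. Only $\mathsf P_{\bowtie p}(\psi)$ needs an argument. Consider the finite game in which the scheduler picks an action and nature then picks a corner of $\mathcal E^{s,a}$. An arbitrary nature amounts to a randomised choice of corners. An existentially quantified player optimises the probability of $\psi$ in favour of $\bowtie p$, and a universally quantified one against it. In the setting $(\forall)$ the two act as one player.

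Since optimal strategies exist, the formula holds at $s$ exactly when the value at $s$ is $\bowtie p$. The one-step operator $H$ of this game is $T$ or its dual. The value of $\mathsf X\varphi$ is $H\mathbf 1_\varphi$. The values of bounded and unbounded until are the terms and the limit of
$$v_0=\mathbf 1_{\varphi_2},\qquad v_{i+1}=\mathbf 1_{\varphi_2}+\mathbf 1_{\varphi_1\wedge\neg\varphi_2}\,Hv_i.$$
All these functions are invariant. ∎

## 4 Algorithms

**Example 4.1.** Return to Example 1.1 and mix $[0,\frac12]$ and $[\frac12,1]$ with weights $1-\rho$ and $\rho$. The result lies in $[\alpha,\beta]$ exactly when $\alpha\le\rho/2$ and $(1+\rho)/2\le\beta$. With more successors, we simply write such a pair of inequalities for every class.

**Theorem 2 (Main theorem).** *Given an IMDP $\mathfrak M$ with closed rational intervals, one can compute*

1. *$\sim_{(\forall)}$ in time $|\mathfrak M|^{O(1)}2^{O(f)}$;*
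2. *$\sim_{(\exists\sigma\forall)}$ in time $|\mathfrak M|^{O(1)}$;*
3. *$\sim_{(\exists\pi\forall)}$ in time $|\mathfrak M|^{O(1)}2^{O(fb)}$.*

This implies Theorem 5 of [7] under either reading of its competitive bisimulation.

In all three cases the algorithm computes
$$R_0=\{(s,t)\mid L(s)=L(t)\},\qquad R_{i+1}=\{(s,t)\in R_i\mid s\preceq_{R_i}t\text{ and }t\preceq_{R_i}s\}$$
until $R_{i+1}=R_i$. Conditions (1)–(3) are reflexive and transitive, so every $R_i$ is an equivalence. The loop therefore stops within $|S|$ rounds, and its result is a bisimulation.

The conditions remain true when classes are merged, since linear maps preserve inclusions, mixtures and convex hulls. By induction, every $R_i$ thus contains every bisimulation. Hence the result is the required relation, and it is found by deciding $s\preceq_Rt$ at most $O(|S|^3)$ times.

Now fix $R$, $s$ and $t$. A *box* is a non-empty set $\{x\in\Delta(S/R)\mid\alpha\le x\le\beta\}$, given by rational vectors $0\le\alpha\le\beta$. A single rational distribution counts as a box with $\alpha=\beta$.

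**Lemma 1.** *Each $P_a$ is a box, whose interval for a class $C$ is $\sum_{s'\in C}I(s,a,s')$. It has at most $f2^{f-1}$ corners, which can be listed in time $|\mathfrak M|^{O(1)}2^f$. The same holds for $Q_a$, with $t$ in place of $s$.*

*Proof.* A number lies in a sum of intervals exactly when it splits into summands from those intervals. Applying this to each class gives the first claim.

At most $f$ classes have an interval other than $[0,0]$. A corner cannot have two coordinates strictly between their bounds, since mass could then be shifted between them in both directions. So we obtain the corners by choosing one of these classes, putting the others at endpoints, solving for total mass $1$, and keeping the results that lie in $P_a$. ∎

We say that boxes $X_1,\dots,X_k$ *fit* a box $B$ if $\sum_i\rho_iX_i\subseteq B$ for some distribution $\rho$.

**Lemma 2.** *Whether given boxes fit a given box is decidable in polynomial time.*

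*Proof.* In a box with bounds $\alpha',\beta'$, the coordinate $C$ takes the value $p$ exactly when
$$\alpha'(C)\le p\le\beta'(C)\quad\text{and}\quad\sum_{D\ne C}\alpha'(D)\le1-p\le\sum_{D\ne C}\beta'(D).$$
From this we read off the minimum $m_i(C)$ and the maximum $M_i(C)$ of that coordinate on $X_i$.

The summands of a mixture are chosen independently. So the minimum and maximum of coordinate $C$ on $\sum_i\rho_iX_i$ are $\sum_i\rho_im_i(C)$ and $\sum_i\rho_iM_i(C)$. The mixture consists of distributions, so it lies in the box $B$ with bounds $\alpha,\beta$ exactly when
$$\alpha(C)\le\sum_i\rho_i\,m_i(C)\quad\text{and}\quad\sum_i\rho_i\,M_i(C)\le\beta(C)\qquad\text{for all }C\in S/R.$$
Together with $\rho\ge0$ and $\sum_i\rho_i=1$, this is a linear system in $\rho$. ∎

It remains to express each of (1)–(3) by such tests. All coefficients below arise from $1$ and the input endpoints by polynomially many additions and subtractions, so they have polynomial length.

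### 4.1 Cooperative resolution of non-determinism

**Proposition 1.** *Condition (1) holds if and only if, for each corner $x$ of each $P_a$, the corners of all the $Q_c$, $c\in A$, together fit $\{x\}$.*

*Proof.* Each side of (1) is the convex hull of the corners of its boxes. Single points fit $\{x\}$ exactly when $x$ lies in their convex hull. ∎

**Complexity.** There are at most $|A|f2^{f-1}$ tests, each with at most $|A|f2^{f-1}$ variables. This proves part 1 of Theorem 2.

### 4.2 Competitive resolution of non-determinism

**Proposition 2.** *Condition (2) holds if and only if the boxes $(Q_c)_{c\in A}$ fit $P_a$ for every $a\in A$.*

*Proof.* For necessity, let $\rho$ in (2) be concentrated on $a$. Conversely, suppose that $\sum_c\tau^a_cQ_c\subseteq P_a$ for each $a$. Given $\rho$, put $\tau=\sum_a\rho_a\tau^a$. For any points $y_c\in Q_c$,
$$\sum_c\tau_cy_c=\sum_a\rho_a\sum_c\tau^a_cy_c\ \in\ \sum_a\rho_aP_a.\qquad∎$$

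A *corner choice* picks a corner $x_a$ of each $P_a$, using the same corner for equal boxes.

**Proposition 3.** *Condition (3) holds if and only if the points of every corner choice fit every $Q_c$.*

*Proof.* The points $y_c$ in (3) are chosen independently. So (3) says that $\operatorname{conv}\{x_a\}$ meets every $Q_c$, for all $(x_a)\in\prod_aP_a$. The stated condition says the same for corner choices only, and is therefore necessary.

Conversely, suppose that some $\operatorname{conv}\{x_a\}$ misses some $Q_c$. By separation there is a vector $w$ with
$$w\cdot x_a>\max_{y\in Q_c}w\cdot y\qquad\text{for all }a.$$
Replace each $x_a$ by a corner of $P_a$ that maximises $w$, using the same corner for equal boxes. The inequalities persist, so the hull of this corner choice also misses $Q_c$. ∎

**Complexity.** Proposition 2 needs $|A|$ tests with $|A|$ variables each, which proves part 2. At most $b$ of the boxes $P_a$ are different, so Proposition 3 needs at most $|A|(f2^{f-1})^b\le|A|\,4^{fb}$ tests with $|A|$ variables each. This proves part 3 and completes the proof of Theorem 2. ∎

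**Remark.** Part 3 cannot be made polynomial unless $\mathrm P=\mathrm{NP}$. Satisfiability is NP-hard for CNF formulas in which each clause is entirely positive or entirely negative [6]. Given such a formula on variables $1,\dots,n$, take differently labelled absorbing states $0,\dots,n$, and let $q$ be the uniform distribution on them. For each clause $K$ define a box $P_K$ as follows.

- If $K$ is positive, require $x(0)\le q(0)$, and $x(i)\ge q(i)$ for $i\in K$.
- If $K$ is negative, reverse these inequalities.
- In both cases, require $x(i)=q(i)$ for all other $i$.

Add states $s,t$ with a common new label and one action with box $P_K$ for each clause. A further action has box $\{q\}$ at $t$ and repeats some $P_K$ at $s$. Then $s$ matches $t$ by copying. By separation, $t$ fails to match $s$ exactly when, for some $w$, every $P_K$ contains a point $x$ with
$$0<w\cdot(x-q)=\sum_{i\in K}(w_i-w_0)\big(x(i)-q(i)\big).$$
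This says that each positive clause contains an $i$ with $w_i>w_0$, and each negative clause an $i$ with $w_i<w_0$. Such a $w$ exists exactly when the formula is satisfiable. Hence deciding $s\sim_{(\exists\pi\forall)}t$ is coNP-hard.

## 5 Conclusion

All three bisimulations of [7] reduce to asking whether a mixture of boxes lies in a box, and this question is linear in the weights. The settings differ only in which boxes are tested. Control synthesis needs one test per action, verification one per corner, and parameter synthesis one per action and corner choice.
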